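# No-Regret Horizon Control for Multi-Token Prediction: How slow can it be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-token prediction (MTP) decoder must decide in every round how many tokens to draft. Anand, Parwani and Cao (2026) learn this horizon online, with sublinear regret against the horizon that maximizes the current round's throughput. We determine what such a guarantee implies for worst-case completion time. We consider independent heads equal to the target's exact marginals, token-by-token verification, horizons $k\le K$, and round cost $1+ck$ with $0\le c\le1$. Let $B=\min\{K,\lfloor1/c\rfloor\}$, the order of the largest possible speedup. We construct a finite-state target on which, for long outputs, a fixed window achieves speedup $\Omega(B)$ while every controller with sublinear throughput regret is slower by a factor $\Omega(\min\{B,\sqrt K\})$. When $c\ge1/\sqrt K$, such a controller gains only a constant factor over plain decoding. The order is tight for all $K$ and $c$: on every target, sublinear regret keeps the asymptotic completion time within a factor $26\min\{B,\sqrt K\}$ of the best decoder with independent heads. Finally, the fixed window $B$ is always within a factor $27\sqrt B$ of that decoder. No online controller improves this worst-case order on outputs of at least $B$ tokens, even if it receives the true rejection hazards before every round.

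## 1 Introduction

Speculative decoding drafts several tokens and checks them in one pass of the target model, without changing the output law (Leviathan et al., 2023; Chen et al., 2023). MTP heads produce the whole draft at once (Gloeckle et al., 2024; Cai et al., 2024), so its length, the *horizon*, is chosen in advance. A natural rule picks the horizon with the most expected tokens per unit cost in the current round.

Anand et al. (2026) turn this rule into a learning algorithm, AMTP. They prove that its *throughput regret*, measured against the best horizon at each visited context, is $O(T^{4/5})$ over $T$ rounds when a fixed predictor in its class is correct. They describe this benchmark as stronger than the best fixed horizon. Their completion-time bound, however, is stated in terms of the best throughput at the *worst* context. It makes no comparison with another policy. Could a sharper analysis, or a better learner, show that low regret means nearly optimal decoding?

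We show that it could not, even with perfectly trained heads, and we find the order of the loss. Throughout, the heads are independent exact marginals and a round of horizon $k\le K$ costs $1+ck$. Write
$$B=\min\{K,\lfloor 1/c\rfloor\},\qquad \kappa=\min\{B,\sqrt K\}.$$
We prove three results.

- **Low regret can force slow decoding.** On one finite-state target, every controller with sublinear throughput regret is asymptotically $\Omega(\kappa)$ times slower than a fixed window (§4).
- **The loss is never larger.** On every target, sublinear regret gives an asymptotic ratio of at most $26\kappa$ to the best decoder with any independent heads. The proof rests on a new catch-up lemma for marginal heads (§5).
- **The limit of online control.** The best worst-case ratio of an online controller is $\Theta(\sqrt B)$ for outputs of at least $B$ tokens, even with true hazards supplied. A fixed window attains it (§6).

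Thus, when $K\ge B^2$, the worst-case ratio of no-regret control is of the order of the *square* of that of a fixed window. The lower-bound constants are very small, so these theorems describe scaling. Example 1 gives a concrete loss of about 24% at $K=16$.

## 2 Related Work

**Maximizing throughput in each round.** Besides AMTP, systems such as TurboSpec (Liu et al., 2024) and LibraSpec (Lin et al., 2026) set the draft length by a ratio of expected gain to cost. It is classical in renewal control that optimizing each ratio need not optimize the ratio of totals (see Neely, 2013). We know of no earlier tight bound on this loss for horizon selection.

**Optimizing the whole generation.** Huang et al. (2024) treat draft length as a Markov decision problem, and Amankulov and Mamatin (2026) compute an offline shortest-path oracle. Hou et al. (2025) bound stopping-time regret against a fixed configuration. The closest separation we know is due to Zhao and Cai (2026). For block size $K\ge3$, they show that first-order drafters maximizing each round's accepted length can lose a factor $1+1/(3K+9)$, because they affect where later rounds start. Their decision variable is the drafter and ours is the horizon. Our Lemma 1 restates their description of decoding conditioned on its output.

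**Exact marginal heads.** Exact marginals minimize each head's cross-entropy but need not give long accepted prefixes (Oda et al., 2026; Anand et al., 2026). Our targets build on the repeated-bit example of the latter paper. Anari et al. (2025) also use products of marginals as proposals. They bound the absolute number of rounds of a different sampler, whereas we compare policies on the same target.

## 3 Horizon Control on a Shared Text

### 3.1 Rounds, costs and regret

The target $P$ is a law on infinite sequences over a finite vocabulary, with conditionals $p_t=P(X_t=\cdot\mid X_{<t})$. A round from position $n$ draws $k\in\{1,\dots,K\}$ tokens independently from heads $q_1,\dots,q_k$. The verifier proceeds from left to right, accepting token $y$ at depth $j$ with probability $\min\{1,p_{n+j}(y)/q_j(y)\}$. At the first rejection it emits a correction from the normalized $(p_{n+j}-q_j)_+$. If nothing is rejected, it emits a bonus token from the target.

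The round costs $C(k)=1+ck$, where $0\le c\le1$ and $1/0=\infty$. Plain decoding costs $1$ per token.

A **decoder** chooses its horizon and its heads before each round, using its past observations and private randomness. A **controller** is a decoder that always uses the exact marginals
$$q_j=P(X_{n+j}=\cdot\mid X_{\le n}).$$
Both may know $P$ and the output length $N$, unless stated otherwise. Let $J_N$ be the total cost of the rounds that start before position $N$, and let $\mathrm{OPT}_N$ be the infimum of $\mathbb EJ_N$ over decoders.

At a given context, let $s_j$ be the probability that the first $j$ marginal drafts are accepted. This survival curve carries the same information as the rejection hazards. Put
$$G(k)=1+\sum_{j\le k}s_j,\qquad R(k)=\frac{G(k)}{C(k)},\qquad R^\star=\max_kR(k).$$
A round has gap $\Delta=R^\star-R(k)$ and is *greedy* if $\Delta=0$. As in Anand et al., the throughput regret $\mathcal D_N$ is the sum of the gaps of the first $N$ rounds. A controller, possibly tuned to $N$, is *no-regret* on $P$ if $\mathbb E\mathcal D_N=o(N)$.

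We have $cB\le1$, and $c\ge1/(2B)$ whenever $B<K$. Hence $(k+1)/C(k)\le2B$ for all $k\le K$, and every decoder satisfies
$$J_N\ge N/(2B).\tag{1}$$
We also use the identity
$$R(k+1)-R(k)=\frac{s_{k+1}-cR(k)}{C(k+1)}.\tag{2}$$

### 3.2 Running all decoders together

Draw $X\sim P$ and independent uniform coins $\xi_t\in[0,1]$. A head $q$ *passes* position $t$ if $\xi_tp_t(X_t)\le q(X_t)$, and *fails* otherwise.

**Lemma 1 (Shared text).** *Let each round end at the first position where its head fails, or at its bonus position if none fails. The resulting process has the law of speculative decoding.*

*Proof.* Given the past, the head passes with $X_t=x$ with probability $\min\{p_t(x),q(x)\}$. It fails with $X_t=x$ with probability $(p_t(x)-q(x))_+$. These are the verifier's probabilities of accepting $x$ and of emitting $x$ as a correction. Other observations, such as discarded drafts, can be drawn from their conditional law using a private seed. ∎

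Let $\mathcal F_n$ be generated by the seeds, $X_{\le n}$ and $\xi_{\le n}$.

## 4 From Low Regret to Slow Decoding

**Theorem 1 (Cost of low regret).** *There is an absolute constant $a>0$ with the following property. For every $K$ and $c$ there are a finite-state target on at most $4K$ tokens, a window $k_0\le B$, and a constant $A=A(K,c)$ such that, for all $N$, the controller with fixed window $k_0$ satisfies*
$$\mathbb EJ_N\le 8N/B+A,$$
*while every controller satisfies*
$$\mathbb EJ_N+A\,\mathbb E\mathcal D_N\ \ge\ a\kappa N/B-A.$$

On this target the fixed window is within a constant of the speed limit (1). A no-regret controller has asymptotic speedup $O(B/\kappa)$. That is $O(\sqrt K)$ instead of $\Omega(K)$ when $c\le1/K$, and $O(1)$ instead of $\Omega(1/c)$ when $c\ge1/\sqrt K$.

The construction combines two effects. The first is that a rare predictable passage can give the longest horizon the best ratio, although most rounds waste it.

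**Example 1 (A rare long passage).** Take $K=16$ and $c=1/10$. Each block of text consists of $\Lambda$ fresh uniform symbols followed by a repeat of the last one. Every token also carries an independent flag. The first flag of a block sets $\Lambda=1$ with probability $4/5$, and $\Lambda=16$ otherwise. Let the number of symbols tend to infinity, so that a repeat drafted at depth at least two is always rejected.

At the start of a block, $s_1=1$ and $s_j=1/5$ for $2\le j\le16$. So $R(k)=2(9+k)/(10+k)$ is increasing, and the greedy controller pays $C(16)=2.6$ per block. The fixed window $5$ uses one round on a short block and three on a long one, and pays $1.5\cdot1.4=2.1$ on average. Zero regret takes about 24% longer.

The second effect is that marginal heads can get worse with more context. Suppose that at each step the text may, with probability $1/D$, start repeating recent symbols. Heads that have not seen those symbols are uniform, and they agree with the target until a repetition really starts. Heads that have seen them each put some weight on repeating, and one of them fails within $O(\sqrt D)$ steps on average. A stretch of $D$ tokens can therefore take one round from a distance and $\Omega(\sqrt D)$ rounds from inside.

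Appendix B makes the greedy controller stop inside such a stretch, and uses the first effect to make each of its rounds there expensive.

**Remark 1 (AMTP).** The hazards of this target depend on finitely many states. With one-hot features for the state and depth, the affine predictor of Anand et al. is realizable with a constant parameter. Their Corollary 2 then gives $\mathbb E\mathcal D_N=O(N^{4/5})$, so AMTP suffers the slowdown. Their theorems remain valid, but no improvement of the regret rate can remove this loss.

## 5 From Throughput Regret to Optimal Completion Time

Run a controller and an arbitrary *reference* decoder on the shared text. A controller round from $n$ **catches up** if it reaches the first position after $n$ at which a reference round ends.

**Lemma 2 (Catching up).** *Given $\mathcal F_n$, there is an integer $1\le u\le K+1$ such that:*

1. *the marginal heads at $n$ have $s_j\ge1/2$ for all $j<u$;*
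2. *a controller round from $n$ with horizon $k\ge u-1$ catches up with probability at least $1/(9(u+1))$.*

The marginals can differ from the reference's heads only to the extent that the reference may soon fail. The difficulty is that our own rejections might occur just before those failures, so that we rarely catch up. Independence of the heads rules this out through Bessel's inequality.

**Theorem 2 (Completion time).** *For every target and every $N\ge1$:*

*(a) the controller with fixed window $B$ satisfies $\mathbb EJ_N\le27\sqrt B\,\mathrm{OPT}_N$;*

*(b) every controller satisfies*
$$\mathbb EJ_N\le26\kappa\,\mathrm{OPT}_N+K+(17+cK)\,\mathbb E\mathcal D_N.$$

The proof, in Appendix A, charges each round to the tokens it commits, to its chance of catching up, or to its gap. Combining Theorems 1 and 2 with (1) gives the tight order.

**Corollary 1 (Tight ratio).** *A no-regret controller has $\limsup_N\mathbb EJ_N/\mathrm{OPT}_N\le26\kappa$. On the target of Theorem 1, every no-regret controller is asymptotically at least $a\kappa/8$ times slower than a fixed window.*

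**Remark 2 (Capping the horizon).** In the proof of (b), the reference enters only through Lemma 2 and (1). We may therefore cap the controller's horizons at $B$, and measure its regret only against those horizons, while the reference keeps the range $1,\dots,K$. The bound then holds with $K$ replaced by $B$, and the ratio improves to $26\sqrt B$.

## 6 The Limit of Online Control

An **online** controller is not told the target. Before each round it receives the committed text, all $K$ marginal heads, and the true survival curve. Afterwards it sees its draft, the verifier's decisions, and the target's conditionals at every prefix of the draft. It may be randomized and may depend on $K$, $c$ and $N$.

**Theorem 3 (Online lower bound).** *There is an absolute constant $a'>0$ such that, for all $K$, $c$, $N\ge B$ and every online controller, some target on four tokens has*
$$\mathbb EJ_N\ge a'\sqrt B\,\mathrm{OPT}_N.$$
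*This holds even if $\mathrm{OPT}_N$ is restricted to exact marginal heads.*

The target hides one good starting position in each block. A round starting earlier lacks a symbol that it needs, and a round starting later knows a symbol that harms it. The survival curve reveals nothing about this position until it is reached. Appendix C gives the proof.

By Theorem 2(a), the fixed window $B$ is therefore minimax optimal up to a constant. By Remark 2, so is the greedy rule capped at $B$.

## 7 Conclusion and Future Work

With exact marginal heads and affine costs, sublinear throughput regret guarantees a completion-time ratio of order $\min\{B,\sqrt K\}$ and no better. The best online ratio has order $\sqrt B$ and needs no learning.

These worst-case results do not predict behavior on natural text. The upper bounds also do not cover inexact or correlated heads, draft trees, or context-dependent costs. It remains open to find sharp constants at practical $K$, and to identify conditions on the target under which the greedy rule is nearly optimal.

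---

**Outline of the appendices.** Appendix A proves Lemma 2 and Theorem 2. Appendix B develops the copying targets and proves Theorem 1. Appendix C proves Theorem 3.

## A Proofs of the Upper Bounds

**Proof of Lemma 2.** Condition on $\mathcal F_n$. Let $n+\tau$ be the first end of a reference round after $n$, and put $F(j)=\Pr(\tau\le j)$. Let $\sigma$ be the first depth at which a marginal head from $n$ fails. Then $s_j=\Pr(\sigma>j)$, and a round of horizon $k$ catches up exactly when $\tau\le\min\{\sigma,k+1\}$.

*An independent draft.* The reference round that commits position $n+1$ has known remaining heads $\tilde q_1,\dots,\tilde q_l$, with $l\ge0$. Complete the list arbitrarily to length $K+1$ and draw independent $Y_j\sim\tilde q_j$. Verify $Y_1,\dots,Y_l$ from the prefix $X_{\le n}$. Let $\tau'$ be the first rejected depth, or $l+1$ if there is none. By Lemma 1, $(\tau',Y_{<\tau'})$ has the law of $(\tau,X_{n+1:n+\tau-1})$.

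Set $d_j(y)=\Pr(\tau'\le j\mid Y_j=y)$. Since $q_j$ is the exact marginal,
$$q_j(y)\ge\Pr(X_{n+j}=y,\ \tau>j)=\tilde q_j(y)\,(1-d_j(y)).$$
Given the text and $\tau$, the coins $\xi_{n+j}$ with $j<\tau$ are independent and uniform on $[0,\min\{1,\tilde q_j/p_{n+j}\}]$, with distributions evaluated at $X_{n+j}$. Thus $q_j$ passes with probability at least $\min\{1,q_j/\tilde q_j\}\ge1-d_j$, independently over these $j$.

*Survival.* Write $d_j=d_j(Y_j)$, so that $\mathbb Ed_j=F(j)$. The previous step gives
$$s_j\ge\mathbb E\Big[\mathbf 1\{\tau'>j\}\prod_{i\le j}(1-d_i)\Big]\ge1-F(j)-\sum_{i\le j}F(i)\ge1-(j+1)F(j).$$
Let $u$ be the least $j\ge1$ with $(j+1)F(j)>1/2$. It exists because $F(K+1)=1$. This proves part 1.

*Catching up.* Put $\alpha=F(u)$ and $\alpha'=F(u-1)$, so $(u-1)\alpha'\le1/2$. By Jensen's inequality conditioned on $\tau'\le u$,
$$\Pr(\tau\le\min\{\sigma,u\})\ge\mathbb E\Big[\mathbf 1\{\tau'\le u\}\prod_{j<\tau'}(1-d_j)\Big]\ge\alpha e^{-S/\alpha},$$
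where
$$S=\sum_{j<u}\mathbb E\Big[\mathbf 1\{j<\tau'\le u\}\ln\frac1{1-d_j}\Big].$$
Let $g_j=\Pr(\tau'\le u\mid Y_j)$ and $g_j'=\Pr(\tau'<u\mid Y_j)$. For $j<u$ we have $d_j\le g'_j\le g_j\le1$. Given $Y_j$, the $j$th summand of $S$ has expectation zero if $d_j=1$, and otherwise
$$(g_j-d_j)\ln\frac1{1-d_j}\le\frac{(g_j-d_j)\,d_j}{1-d_j}\le g_jd_j\le g_jg_j'.$$

Because the $Y_j$ are independent, the variables $g_j-\alpha$ are projections of $\mathbf 1\{\tau'\le u\}-\alpha$ onto mutually orthogonal subspaces (Hoeffding, 1948). Bessel's inequality gives $\sum_j\operatorname{Var}g_j\le\alpha$, and likewise $\sum_j\operatorname{Var}g'_j\le\alpha'$. By Cauchy–Schwarz,
$$S\le(u-1)\alpha\alpha'+\sqrt{\alpha\alpha'}\le\tfrac32\alpha.$$
The probability is therefore at least $e^{-3/2}/(2(u+1))\ge1/(9(u+1))$. ∎

**Proof of Theorem 2.** Fix a reference with expected completion time $J'$. Then $J'\ge1$, and $N\le2BJ'$ by (1). For each controller round, write $G=G(k)$ and let $\psi$ be its conditional probability of catching up. All sums below run over the at most $N$ controller rounds that start before $N$.

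Distinct catch-ups pass the ends of distinct reference rounds. Each of those starts before $N$ and costs at least $1$. Hence
$$\mathbb E\sum\psi\le J',\qquad \mathbb E\sum G\le N+k_{\max},\tag{3}$$
where $k_{\max}$ bounds the controller's horizons.

*(a)* If $B<u-1$, Lemma 2 gives $G\ge B/2$. Otherwise it gives $G\ge(u+1)/2$ and hence $G\psi\ge1/18$. In both cases
$$1\le2G/B+\sqrt{18G\psi}.$$
Sum over rounds and use Cauchy–Schwarz, (3), and $N+B\le3BJ'$. The expected number of rounds is at most $6J'+\sqrt{54B}\,J'$. Each round costs at most $2$, which proves (a).

*(b)* Put $w=\max\{1,B/(4\sqrt K)\}$. The first marginal head equals the target conditional, so $R^\star\ge R(1)=2/(1+c)\ge1$.

If $R^\star\ge w$, then $wC(k)\le R^\star C(k)=G+C(k)\Delta$, as in Corollary 3 of Anand et al. Thus
$$C(k)\le G/w+(1+cK)\Delta.$$

Suppose instead that $R^\star<w$. Then $w>1$, so $\kappa=\sqrt K$ and $4w\le B$. Let $j=\min\{u-1,B\}$. We have $R^\star\ge(j+2)/4$: this is clear for $j=0$, and otherwise $R(j)\ge(1+j/2)/2$. Hence $j+2<4w\le B$, which forces $j=u-1$ and $u+1<4w$. Two cases remain.

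- If $k\ge u-1$, then $\psi\ge1/(36w)$. Since $C(K)\le2K/B$, we get $C(k)\le36wC(K)\psi\le18\kappa\psi$.
- If $k<u-1$, then $s_{k+1}\ge1/2$, $cR(k)\le cw\le1/4$ and $C(k+1)\le2$. By (2), $\Delta\ge1/8$, so $C(k)\le2\le16\Delta$.

Every round therefore satisfies
$$C(k)\le G/w+18\kappa\psi+(17+cK)\Delta.$$
Sum, apply (3), and use $N/w\le2BJ'/w\le8\kappa J'$. Taking the infimum over references proves (b). ∎

## B Targets That Copy

### B.1 Two calculations

A token is a pair $(U_t,Z_t)$ of a symbol in $\{1,\dots,V\}$ and a flag. The flags are i.i.d. Earlier flags determine whether $U_t$ is a *fresh* uniform symbol or a *copy* of an earlier symbol. Every head predicts the flag's law exactly, so this factor cancels in the test of Lemma 1.

Let $\beta=1-1/V$, and let $M\in\{0,1\}$ indicate a copy of the symbol $v$. If a head has symbol law $\mu\delta_v+(1-\mu)\mathrm{Unif}$, we call $\mu$ its *weight*. Given all flags and $\mathcal F_{t-1}$, the head fails with probability equal to the total variation distance between the two symbol laws, namely
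$$\beta\,|M-\mu|.\tag{4}$$

For an integer $D\ge25$ and $V\ge2$, define
$$\mu_j=1-(1-1/D)^{j-1},\qquad \phi_j=\prod_{i\le j}(1-\beta\mu_i).$$
For $j\le D$ we have $(j-1)/(2D)\le\mu_j\le j/D$. Therefore
$$\phi_j\le e^{-(j-1)^2/(8D)},\qquad 1+\sum_{j\le D}\phi_j\le2+\sqrt{2\pi D}\le3\sqrt D.\tag{5}$$

### B.2 Proof of Theorem 1

We prove the theorem with $a=10^{-10}$. If $B<10^8$, take an i.i.d. target and $k_0=B$; the lower bound follows from (1). Assume now that $B\ge10^8$.

**Parameters.** Set
$$V=K,\qquad H=\min\{K,\lfloor10^{-8}B^2\rfloor\},\qquad \rho=\Big\lfloor\frac{B}{100\sqrt H}\Big\rfloor,\qquad D=\rho^2.$$
Then $H\ge B$, $\rho\ge100$ and $D\le10^{-4}B$.

Let $r$ be the least $j$ with $\phi_j\le1/\rho$. By (5), $r\le2+\rho\sqrt{8\ln\rho}\le D/10$. So $\mu_r\le1/10$, and
$$1/(2\rho)\le\phi_r\le1/\rho.$$
Finally, put
$$\ell=B-r,\qquad m=\lfloor2B/3\rfloor,\qquad \Lambda_*=\ell+m\lceil(H+D)/m\rceil.$$
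Then $\ell+D+H\le\Lambda_*\le\ell+2H$.

**The target.** The text consists of independent blocks. Each has $\Lambda$ fresh symbols followed by $r$ copies $U_t=U_{t-r}$. Positions in a block have offsets $1,2,\dots$, and offsets $\le0$ lie in the preceding block. The flag at fresh offset $i$ decides whether $\Lambda=i$, with
$$\Pr(\Lambda=i\mid\Lambda\ge i)=\begin{cases}9/10,&i=\ell,\\ 1/D,&\ell<i<\ell+D,\\ 1-B/H,&i=\ell+D,\\ 1,&i=\Lambda_*,\\0,&\text{otherwise.}\end{cases}$$
Four flag values suffice. The mean block length $\bar L$ satisfies
$$B\le\bar L\le B+D+\tfrac1{10}\cdot\tfrac BH\cdot2H\le2B.$$

From position $n$, the head at depth $j\le r$ has $v=U_{n+j-r}$, and its weight is the conditional probability that $n+j$ is a copy. A head at depth $j>r$ is uniform: whatever the flags, its symbol is, or copies, a fresh symbol drawn after $n$.

By (4), the survival curve depends only on the current offset and the number of pending copies. There are finitely many such states, so some $\gamma>0$ bounds all nonzero gaps from below.

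**Alignment.** A block *owns* the rounds starting at offsets $-r,\dots,\Lambda-1$. Every round has exactly one owner. A block is *aligned* if a round starts at an offset $-x$ with $0\le x\le r$. From such a start, all heads through offset $\ell$ have $\mu=M$ and cannot fail.

The first block is aligned. A later block is unaligned only if the copy at offset $0$ is passed by a head of depth greater than $r$. For every controller, this has probability at most $1/V$ given all flags.

**Step 1: the fixed window.** Take $k_0=m-1$, and consider an aligned block whose first owned round starts at $-x$. That round ends at $m-x$.

Modulo $m$, every possible value of $\Lambda$ lies in $[\ell-m,\ell-m+D]\subset(r,m-r)$. So at each offset $im-x<\Lambda$ with $i\ge1$, no copy can occur in the next $r$ positions. All heads there are uniform, and none fails through offset $\Lambda$. The block therefore owns at most $1+(\Lambda+r)/m$ rounds.

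An unaligned block owns at most $\Lambda+r$ rounds. Each round costs at most $2$, so the expected cost of a block, given the earlier blocks' flags, is at most
$$2\,(1+\bar L/m+\bar L/V)\le8\bar L/B.$$
Sum over the blocks whose offset $-r$ precedes $N$. Wald's identity gives $\mathbb EJ_N\le8(N+\Lambda_*+2r)/B$.

**Step 2: where a greedy round lands.** From offset $-x$, we have $s_j=1$ for $j\le k_x:=\ell+x$. Offset $\ell+1$ is a copy with probability $9/10$ and its head is uniform. Hence $s_j\le1/10+1/V<1/8$ for $j>k_x$.

Since $c<1$, $R$ is strictly increasing up to $k_x$. If $B<K$, then $cR(k_x)\ge\ell/(4B)\ge1/8$, so $R(k)<R(k_x)$ for every $k>k_x$. Whether $B<K$ or $B=K$, a greedy horizon thus lies in $[k_x,B]$. The round ends at an offset in $[\ell+1,\ell+r+1]$.

**Step 3: greedy rounds are then expensive.** Let $h=\lfloor D/2\rfloor$. Call offset $i$ a *trap* if $\ell<i\le\ell+h$ and $\Lambda>i$. At a trap, the head at depth $j\le r$ has weight exactly $\mu_j$. Given flags with $\Lambda\ge i+j$, the first $j$ heads all pass with probability $\phi_{\min\{j,r\}}$.

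Put $\lambda=\Pr(\Lambda=\Lambda_*\mid\Lambda>i)$, which is at least $B/(3H)$. Then $s_k\ge\lambda\phi_r$ for all $k\le H$. To bound $G(k)$, split its terms by position.

- The leading $1$ and the fresh positions of this block contribute at most $3\rho+\phi_r(D+k\lambda)\le4\rho+k\lambda\phi_r$, by (5).
- Each copy in this block is passed with conditional probability at most $\mu_r+1/V\le1/2$. Together the copies contribute at most $1$.
- Reaching a later block requires passing the last copy, which has depth greater than $r$. Later positions contribute at most $k/V\le1$.

Hence $G(k)\le5\rho+k\lambda\phi_r$. For $k<H$,
$$s_{k+1}C(k)-cG(k)\ge\lambda\phi_r-5c\rho\ge\frac{B}{6\rho H}-\frac{5\rho}{B}>0,$$
because $B^2\ge10^4\rho^2H$. By (2), every greedy horizon at a trap is at least $H$. Its cost is at least $H/(2B)$, since either $H=B=K$ or $c\ge1/(2B)$.

**Step 4: counting.** Let $\Gamma=\rho H/(24B)$, and charge each round $C(k)+\Gamma\Delta/\gamma$. Every non-greedy round is charged at least $\Gamma\ge H/(2B)$. So every round from a trap is charged at least $H/(2B)$.

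Condition on all flags, and consider an aligned block with $\Lambda\ge\ell+D$. If its first owned round is not greedy, the block is charged at least $\Gamma$. Otherwise, by Step 2, the next round starts at a trap of offset at most $\ell+r+1$.

Whatever its horizon, a round from a trap commits $L$ tokens with
$$\mathbb E\min\{L,h\}\le1+\sum_{j\le r}\phi_j+h\phi_r\le4\rho.$$
To move beyond offset $\ell+h$, these truncated lengths must total at least $h-r\ge D/3$. The expected number of rounds from traps is therefore at least $\rho/12$, and the expected charge is again at least $\Gamma$.

We have $\Pr(\Lambda\ge\ell+D)\ge1/(10e)$, and alignment has conditional probability at least $1-1/V$. So each block has expected charge at least $\Gamma/30$, given the earlier blocks' flags.

Consider the blocks whose offset $0$ is at position at most $N-\Lambda_*$. All their rounds start before $N$, and by Wald's identity their expected number is at least $(N-\Lambda_*)/\bar L$. Thus
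$$\mathbb EJ_N+\frac\Gamma\gamma\,\mathbb E\mathcal D_N\ge\frac{\Gamma\,(N-\Lambda_*)}{60B}.$$
Finally, $\Gamma\ge\sqrt H/4800$ and $\sqrt H\ge10^{-4}\kappa/2$, so $\Gamma/60\ge a\kappa$. Taking $A$ large enough completes the proof. ∎

## C Proof of the Online Lower Bound

For $B<300$, the claim follows from $\mathbb EJ_N\ge\mathrm{OPT}_N$. Otherwise put $\ell=\lfloor B/3\rfloor$. Use $V=2$ and binary flags that *fire* with probability $1/\ell$.

**The target.** Blocks have length $2\ell+1$. Each has a secret $I=f(x)\in\{4,\dots,\ell-1\}$, where $x$ is the text preceding the block.

- Offsets $1,\dots,\ell$ are fresh.
- Offset $\ell+1$ copies offset $I$.
- An offset $t\in[\ell+2,2\ell+1]$ copies offset $I+1$ if a flag fired at one of the offsets $\ell+1,\dots,t-1$. Otherwise it is fresh.

The same rules define the conditionals after prefixes of probability zero.

Heads for later blocks are always uniform. From an offset below $I$, all heads are uniform. Since the pattern of copies depends only on flags, (4) shows that the survival curve at such an offset does not depend on $f$.

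**A controller that knows $f$.** One initial round reaches offset $2$. In each block, a round of horizon $I-3$ then ends at offset $I$. The next round is planned to end at offset $2$ of the following block. Its head at offset $\ell+1$ is exact and its other heads are uniform, so it can fail only at a copy of offset $I+1$. After such a failure, the heads are exact up to the same planned end, and one more round reaches it.

All these horizons lie in $[1,B]$. With $b=\lfloor N/(2\ell+1)\rfloor\ge1$, the total cost is at most $2(1+3(b+1))\le16b$.

**An online controller.** Draw the values of $f$ independently and uniformly. Fix one of the first $b$ blocks, with preceding text $x$.

Rounds completed by offset $0$ reveal nothing about $I=f(x)$. Their heads and survival curves involve only earlier secrets. A fully accepted draft is a prefix of $x$. A rejected draft differs from $x$ at the rejected position, because a correction never equals the rejected token. Its conditionals therefore involve $f$ only at strings other than $x$.

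Condition on $\mathcal F$ at offset $0$, on all other values of $f$, on the flags of this block, and on its first $\ell$ symbols and coins. The secret $I$ is still uniform. Suppose no flag fires at offsets $\ell+1,\dots,2\ell$, which has probability at least $1/3$.

No head fails at offsets $1,\dots,\ell$, and observations at offsets below $I$ do not involve $I$. So there is a sequence of planned round ends $1\le e_1<e_2<\cdots$, independent of $I$, that the controller follows up to and including the first term that is at least $I$.

Let $g=\lfloor\sqrt\ell\rfloor$. With probability at least $1-g/(\ell-4)\ge1/2$, the secret is not among the first $g$ terms. In that case, either $g$ rounds start in the block before offset $I$, or a round starting before $I$ has a planned end after $I$.

Such a round either ends as planned by offset $\ell+1$, or has a uniform head there, which fails with probability $1/2$. So with probability at least $1/2$, a round starts at an offset in $(I,\ell+1]$.

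Now take any round from an offset $n\in(I,2\ell]$, and put $n'=\max\{n,\ell+1\}$. Its head at offset $n'+j\le2\ell+1$ has weight at least $\mu_j$, with $D=\ell$, while that position is fresh. By (4) and (5), the round commits at most $3\sqrt\ell$ of the block's last $\ell$ positions in expectation. Crossing them takes at least $\sqrt\ell/3$ rounds in expectation.

Altogether, the expected number of rounds starting in the block is at least
$$\tfrac13\cdot\tfrac12\cdot\min\{g,\sqrt\ell/6\}=\sqrt\ell/36.$$
Sum over the $b$ blocks and fix a function $f$ that attains at least the average. For this target, $\mathbb EJ_N\ge b\sqrt\ell/36$, while a controller that knows $f$ pays at most $16b$. Since $\ell\ge B/4$, the theorem follows. ∎
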